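\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\II{\mathbb{I}}
\def\calA{\mathcal{A}}
\def\calK{\mathcal{K}}
\def\tr{\mathrm{trace}}

\begin{document}
\title{Combined Hypothesis Testing on Graphs beyond the Laplacian:
Nearly Optimal Detection under Arbitrary Monotone Edge Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much the structure of a graph can help in testing whether independent, unit-variance Gaussian scores on its $n$ nodes all have mean zero. The smoothness of an effect may be measured by any sum of nondecreasing penalties on its absolute differences across edges. This covers cut size, total variation, all $p$-Laplacian energies, Lipschitz constraints, and truncated penalties that tolerate false edges. For every graph and every such penalty, we show that a weighted packing number of disjointly supported functions determines the minimax detection radius up to a factor $O(\log^4 n)$. We then construct, for each graph, a single test that is within a factor $O(\log^5 n)$ of optimal over all monotone smoothness classes that treat the edges symmetrically. A polynomial-time version has the same guarantee over the convex classes among these, hence for all symmetric norms of the edge differences and all radii at once. The boundary is evaluated for several common types of graphs.
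\end{abstract}

\section{Introduction}

In gene set enrichment analysis, weak evidence from many related genes is pooled into one test. See, e.g., \cite{Subramanian2005} and \cite{EfronTibshirani2007}. In the simplest model, each gene $v$ in a set $V$ of size $n$ carries a score
$$
X_v=\mu_v+\epsilon_v,\qquad v\in V,
$$
where the $\epsilon_v$ are independent $N(0,1)$ variables, and one tests $H_0:\mu=0$. The genes usually come from a pathway, represented by a graph $G=(V,E)$, and effects at adjacent genes are expected to be similar. See, e.g., \cite{Jacob2012}.

\cite{WangYuan2016} asked how much a test can gain from knowing $G$. They measured the smoothness of $\mu$ by the Laplacian form
$$
\mu^\top L(G)\mu=\sum_{\{u,v\}\in E}(\mu_u-\mu_v)^2,
$$
and proposed a statistic $T_{\max}$ that adapts to its unknown value. They bounded its power on general graphs, and established optimality for dense Erd\H{o}s--R\'enyi graphs, stars, cycles and lattices. With this measure of smoothness, the alternative is an ellipsoid in the eigenbasis of $L(G)$, and the classical theory of \cite{IngsterSuslina2003} and \cite{Baraud2002} is available.

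The quadratic penalty is only one way for an effect to respect a pathway. An effect may jump between modules and be constant within them. It may change by a bounded amount across each edge. It may also be smooth along the true interactions but arbitrary across a few false ones that are listed in the database. None of these alternatives is an ellipsoid, and the spectrum of $L(G)$ no longer answers the question.

Existing results cover parts of this picture. On Euclidean domains, wavelets reduce many smoothness classes to sequence models. See, e.g., \cite{LepskiSpokoiny1999}. For clusters and for effects with a small cut, \cite{AriasCastro2011}, \cite{SharpnackRS2013} and \cite{SharpnackKS2013} give tests and lower bounds, which match on particular families of graphs. \cite{Green2021} treat Sobolev classes on random neighborhood graphs. \cite{LiNeykov2026} give efficient tests for convex alternatives under sign invariance and $2$-convexity conditions. \cite{Abdalla2026} give a lower bound for arbitrary alternatives, match it under regularity conditions, and leave its geometric description open. The goal of this article is to determine the detection boundary, up to logarithmic factors, with no assumption on the graph and with only monotonicity assumed of the penalty.

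More specifically, let smoothness be measured by $\sum_{e=\{u,v\}}\Phi_e(|\mu_u-\mu_v|)$, where the $\Phi_e$ are arbitrary nondecreasing functions that vanish at zero. We prove that random signed sums of disjointly supported functions are least favorable up to a factor $O(\log^4 n)$ in the radius. This gives a formula for the boundary in terms of a packing number. The matching test uses local averages of the scores, with neighborhoods chosen by solving a zero-sum game on the graph. For convex penalties, a linear program of polynomial size can replace the game at the cost of another factor $O(\sqrt{\log n})$.

In practice, the form of the smoothness is no better known than its level. We show that, among classes that treat the edges symmetrically, neither needs to be known. One test per graph is within a factor $O(\log^5 n)$ of optimal for all of them, and one polynomial-time test achieves this for all the convex ones. The price of this generality is the logarithmic factor. For the Laplacian penalty itself, the spectral results cited above are sharper.

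The lower bound is the standard mixture argument of Ingster. The upper bound adapts ideas from graph partitioning: the duality between routings and metrics \citep{LeightonRao1999,Racke2008}, spreading metrics \citep{Even2000}, and the use of random partitions to produce disjointly supported functions \citep{Lee2014}.

Section \ref{sec:meth} defines the packing number and the test. The main results are in Section \ref{sec:gen}, and Section \ref{sec:ex} applies them to specific penalties and graphs. Section \ref{sec:proof} contains the proofs.

\section{Methodology}
\label{sec:meth}

Throughout, $G$ is a simple graph with $n\ge 3$ nodes, and $\ell=\log n$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The letters $C$ and $c$ denote positive absolute constants that may change between appearances.

For $\mu\in\RR^V$, let $\nabla\mu\in[0,\infty)^E$ be the vector of absolute differences $|\mu_u-\mu_v|$ across the edges. A {\it penalty} is a family $\Phi=(\Phi_e)_{e\in E}$ of nondecreasing functions $\Phi_e:[0,\infty)\to[0,\infty]$ with $\Phi_e(0)=0$. For $w\in[0,\infty)^E$ and $\eta>0$, put
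$$
J(w)=\sum_{e\in E}\Phi_e(w_e),\qquad \Theta_\Phi(\eta)=\{\mu\in\RR^V: J(\nabla\mu)\le\eta\}.
$$
The choice $\Phi_e(y)=y^p$, with $0^0=0$, gives the cut size for $p=0$, the total variation for $p=1$ and the Laplacian form for $p=2$. A penalty that jumps from $0$ to $\infty$ gives a Lipschitz class. Edge weights can be absorbed in the $\Phi_e$.

The {\it detection radius} $r_\ast(\Theta)$ of a class $\Theta$ is the infimum of those $r$ for which some test has Type I error plus maximal Type II error at most $1/2$ against $\{\mu\in\Theta:\|\mu\|\ge r\}$.

A {\it packing} consists of nonzero functions $f_i:V\to[0,\infty)$ with disjoint supports and $\|f_i\|\le 1$, together with weights $q_i\in(0,1]$. Define
\begin{equation}
\label{eq:rho}
\rho_\Phi^2(\eta)=\sup\left\{\sum_i q_i\|f_i\|^2:\ \sum_i q_iJ(\nabla f_i)\le\eta,\ \ \sum_i q_i^2\|f_i\|^4\le 1\right\},
\end{equation}
where the supremum is over packings. One should think of $f_i$ as being switched on, with a random sign, with probability $q_i$. The first constraint keeps the resulting effect smooth, and the second keeps it hidden from the $\chi^2$-test. We omit the subscript $\Phi$ when it is clear. Note that
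\begin{equation}
\label{eq:scale}
1\le\rho^2(\eta)\le\sqrt n,\qquad \rho^2(\eta)\le\rho^2(b\eta)\le b\rho^2(\eta)\quad{\rm for\ }b\ge 1.
\end{equation}
These follow by using a constant function, by the Cauchy--Schwarz inequality, and by dividing the weights by $b$.

\begin{theorem}
\label{th:lower}
For every graph, every penalty and every $\eta>0$, we have $r_\ast(\Theta_\Phi(\eta))\ge c\rho_\Phi(\eta)$.
\end{theorem}

The main task is to show that there is essentially no other obstruction to detection. We would like to average the score at each node over $m$ nodes at which any smooth effect takes nearly the same value. Some nodes may have no such neighborhood, so we allow $km$ exceptions. For integers $m,k\ge 1$, let $\calA(m,k)$ be the polytope of $n\times n$ matrices satisfying
$$
0\le A_{uv}\le {1\over m},\qquad \sum_v A_{uv}\le 1,\qquad \sum_u A_{uv}\le 2,\qquad \sum_{u,v}A_{uv}\ge n-km.
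$$
It contains the matrix with all entries $1/n$ if $m\le n$, and the zero matrix otherwise.

We regard $w\in[0,\infty)^E$ as a vector of edge lengths, and write $d_w$ for the shortest path distance, which is infinite between components. If $w=\nabla\mu$, then $|\mu_u-\mu_v|\le d_w(u,v)$. For an amplitude $t>0$ and $m\ge 2$, let $A^{t,m,k}$ attain
\begin{equation}
\label{eq:game}
\min_{A\in\calA(m,k)}\ \max_{w:\,J(w)\le\eta}\ \sum_{u,v}A_{uv}\II\{d_w(u,v)>t\},
\end{equation}
and let $A^{t,1,k}=I$. These matrices do not depend on the data.

Put $x=20\ell$. Let $t$ range over the powers of two in $[1/n,\sqrt x]$, and $k$ over the powers of two in $[1,4n]$. Let $m_t$ be the least power of two with $m_tt^2\ge 256x$. For each pair $(t,k)$ and each node $u$, let $m(u)$ be the largest $m\in\{1,2,4,\ldots,m_t\}$ for which row $u$ of $A^{t,m,k}$ sums to at least $1/2$. Let $B$ be the matrix whose $u$th row is the $u$th row of $A^{t,m(u),k}$, and define the positive semidefinite matrix $Q$ by
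$$
X^\top QX=\sum_{u:\,m(u)<m_t}(BX)_u^2.
$$
Our test $\varphi_{\Phi,\eta}$ rejects $H_0$ if $\max_u|X_u|>\sqrt{2x}$, or if for some $(t,k)$ either
\begin{equation}
\label{eq:scan}
\max_u\sqrt{m(u)}\,|(BX)_u|>\sqrt{2x}
\end{equation}
or
\begin{equation}
\label{eq:quad}
X^\top QX-\tr(Q)>2\|Q\|_{\rm F}\sqrt x+2\|Q\|x.
\end{equation}
A neighborhood of size $m_t$ reveals an effect of amplitude $t$ by itself, through (\ref{eq:scan}). The smaller neighborhoods are pooled in (\ref{eq:quad}).

Counting each node separately, there are at most $n^6$ rejection events. Each has probability at most $2e^{-x}$ under $H_0$, by the Gaussian tail bound and Lemma 1 of \cite{LaurentMassart2000}. The level of the test is therefore at most $2n^{-14}$. We say that a test {\it detects} $\mu$ if its Type II error at $\mu$ is at most $n^{-2}$.

\section{General Performance Bounds}
\label{sec:gen}

Our first result shows that the test nearly attains the bound of Theorem \ref{th:lower}.

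\begin{theorem}
\label{th:upper}
For every graph, every penalty and every $\eta>0$, the test $\varphi_{\Phi,\eta}$ detects each $\mu\in\Theta_\Phi(\eta)$ with $\|\mu\|\ge C\rho_\Phi(\eta)\log^4 n$. Consequently,
$$
c\,\rho_\Phi(\eta)\le r_\ast(\Theta_\Phi(\eta))\le C\rho_\Phi(\eta)\log^4 n.
$$
\end{theorem}

Some logarithmic gap is unavoidable, as the star graph in Section \ref{sec:ex} shows. We do not know the best exponent.

Once the matrices $A^{t,m,k}$ are stored, the test requires only $O(\log^2 n)$ products of a matrix and a vector. We do not have an efficient algorithm for (\ref{eq:game}) with a general penalty. For convex penalties, however, a relaxation suffices.

\begin{theorem}
\label{th:convex}
Suppose that each $\Phi_e$ is convex. Then (\ref{eq:game}) can be replaced by a linear program of size polynomial in $n$, which uses each $\Phi_e$ only through its values at $O(n)$ prescribed rational points. The resulting test $\tilde\varphi_{\Phi,\eta}$ has level at most $2n^{-14}$, and detects each $\mu\in\Theta_\Phi(\eta)$ with $\|\mu\|\ge C\rho_\Phi(\eta)\log^{9/2}n$.
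\end{theorem}

Both tests depend on $\Phi$ and $\eta$. To remove this dependence, call $\Theta$ a {\it symmetric class} if
$$
\Theta=\{\mu:\nabla\mu\in\calK\}
$$
for a nonempty set $\calK\subset[0,\infty)^E$ that is closed under permuting coordinates and under decreasing them. Call it a {\it convex symmetric class} if $\calK$ is also convex. Every $\Theta_\Phi(\eta)$ with the same penalty on all edges is a symmetric class. Every ball $\{\mu:\|\nabla\mu\|_\circ\le\eta\}$, for a norm $\|\cdot\|_\circ$ invariant under permutations and sign changes, is a convex symmetric class. This includes the $\ell_p$ norms for all $1\le p\le\infty$.

\begin{theorem}
\label{th:adapt}
For every graph $G$ there are tests $\varphi_G$ and $\tilde\varphi_G$, depending only on $G$ and of level at most $n^{-2}$, with the following properties.
\begin{itemize}
\item[(a)] For every symmetric class $\Theta$, the test $\varphi_G$ detects each $\mu\in\Theta$ with $\|\mu\|\ge Cr_\ast(\Theta)\log^5 n$.
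\item[(b)] The test $\tilde\varphi_G$ can be constructed and evaluated in time polynomial in $n$. It has the property in (a) for every convex symmetric class.
\end{itemize}
\end{theorem}

In part (a), we may take $\Theta$ to be the smallest symmetric class containing the true effect. Thus $\varphi_G$ is nearly as good as a test that has been told all the numbers $|\mu_u-\mu_v|$ as upper bounds, without being told which edge carries which.

\section{Specific Penalties and Graphs}
\label{sec:ex}

For the penalties $\Phi_e(y)=y^p$, the packing number reduces to a sequence of nonlinear eigenvalues. Write $J_p$ and $\Theta_p(\eta)$ in this case. For $1\le k\le n$, let
$$
\lambda_{k,p}=\inf\left\{\max_{i\le k}J_p(\nabla f_i):\ f_1,\ldots,f_k\ge 0{\rm\ have\ disjoint\ supports\ and\ }\|f_i\|=1\right\}.
$$
With the convention $1/0=\infty$, put
$$
\psi_p(\eta)=\max_{1\le k\le n}\min\left\{\sqrt k,\ k\left({\eta\over k\lambda_{k,p}}\right)^{\min(1,2/p)}\right\}.
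$$

\begin{corollary}
\label{co:p}
For every graph, $0\le p<\infty$ and $\eta>0$,
$$
c\,\psi_p(\eta)\le r_\ast^2(\Theta_p(\eta))\le C\psi_p(\eta)\log^9 n.
$$
\end{corollary}

We can also quantify the cost of errors in a pathway. Let $\Theta(\eta,s)$ consist of the effects whose Laplacian form is at most $\eta$ after at most $s$ unknown edges are deleted. This is a symmetric class, so $\varphi_G$ adapts to both $\eta$ and $s$.

\begin{corollary}
\label{co:false}
Let $G$ have maximum degree $\Delta\ge 1$, let $\eta>0$ and $s\ge 1$, and put $r_0=r_\ast(\Theta_2(\eta))$. Then
$$
c\left(r_0^2+\min\{s/\Delta,\sqrt n\}\right)\le r_\ast^2(\Theta(\eta,s))\le C\left(r_0^2+\min\{s,\sqrt n\}\right)\log^8 n.
$$
\end{corollary}

On any graph of bounded degree, then, up to $r_0^2$ false edges cost only logarithmic factors, while $\sqrt n$ false edges remove any gain in rate over the $\chi^2$-test.

We next evaluate $\psi_p$ on three types of graphs considered by \cite{WangYuan2016}, whose $\eta^2$ is our $\eta$ when $p=2$. Write $[z]=\min\{\sqrt n,\max\{1,z\}\}$. In the rest of this section, constants may depend on $p$, the edge probability and the lattice dimension.

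\paragraph{Erd\H{o}s--R\'enyi Graphs.} Fix the edge probability and $p\ge 1$. With probability tending to one, every set $S$ of at most $n/2$ nodes has at least $cn|S|$ boundary edges. If $f\ge 0$ is supported on such a set, applying this to the level sets of $f^p$ and using H\"older's inequality gives $J_p(\nabla f)\ge cn\sum_v f(v)^p$. Among $k$ disjoint supports, one has at most $n/k$ nodes. It follows that, for $k\ge 2$,
$$
\lambda_{k,p}\asymp n(n/k)^{\min(0,1-p/2)},
$$
where the upper bound comes from indicators of single nodes if $p\le 2$, and of sets of size $\lfloor n/k\rfloor$ otherwise. Hence
$$
\psi_p(\eta)\asymp\left\{\begin{array}{ll}[\eta/n]&{\rm if\ }1\le p\le 2,\\ {[\eta^{2/p}n^{1-4/p}]}&{\rm if\ }p\ge 2.\end{array}\right.
$$

\paragraph{Star Graph.} For $p\le 2$, we have $\lambda_{k,p}=1$ when $2\le k\le n-1$. Indeed, some $f_i$ must vanish at the center, and indicators of leaves attain this value. Thus $\psi_p(\eta)\asymp[\eta]$.

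Take $p=1$ and $\eta=n^{1/4}/\log n$, so that $r_\ast^2$ is $n^{1/4}$ up to logarithmic factors. The effect equal to $\eta$ at one leaf and zero elsewhere belongs to $\Theta_1(\eta)$ and has $\|\mu\|^2=\sqrt n/\log^2 n$. Yet $T_{\max}$ is asymptotically powerless against it. That statistic depends only on the squared norms of the projections of $X$ on the three eigenspaces of $L(G)$. Their noncentralities are $o(1)$ for the two spaces of dimension one, and $o(\sqrt n)$ for the space of dimension $n-2$. So $T_{\max}$ can lose a power of $n$ outside the Laplacian classes.

Now take $p=0$ and $\eta=1$. Every nonconstant function has $J_0\ge 1$, so $\rho=1$. But $r_\ast\ge c\sqrt{\log n}$, because the class contains all effects supported on one leaf \citep{Baraud2002}. Hence the logarithmic factor in Theorem \ref{th:upper} cannot be removed altogether.

\paragraph{Lattice Graphs.} Consider the $d$-dimensional square lattice with $n$ nodes. Let $p\ge 1$ and $\gamma=\max\{0,1/2+1/d-1/p\}$. For $f$ supported on $a\le n/2$ nodes, the edge isoperimetric inequality \citep{BollobasLeader1991} yields the Sobolev inequality $\|f\|\le C\|\nabla f\|_{2d/(d+2)}$ when $d\ge 2$. When $d=1$, we have $\|f\|\le\sqrt a\|\nabla f\|_1$. In both cases, comparison of norms gives $\|f\|\le Ca^\gamma\|\nabla f\|_p$. This order is attained by tent functions on subcubes, or by single nodes when $\gamma=0$. Therefore $\lambda_{k,p}\asymp(k/n)^{p\gamma}$ for $k\ge 2$, and
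$$
\psi_p(\eta)\asymp\left\{\begin{array}{ll}[(\eta n^{p\gamma})^{1/(1+2p\gamma)}]&{\rm if\ }1\le p\le 2,\\ {[(\eta^{1/p}n^{\gamma})^{2d/(d+4)}]}&{\rm if\ }p\ge 2.\end{array}\right.
$$

At $p=2$, all three examples agree with the rates of \cite{WangYuan2016} up to logarithmic factors.

\section{Proofs}
\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
The constant effect of norm one belongs to $\Theta_\Phi(\eta)$, and the total variation distance between its law and the null is less than $1/2$. So $r_\ast\ge 1$, and we may assume that $\rho^2(\eta)\ge 800$.

Choose a packing that is feasible in (\ref{eq:rho}) and has $H=\sum_iq_i\|f_i\|^2\ge\rho^2(\eta)/2$. Let the $\xi_i$ be independent, equal to each of $\pm 1$ with probability $q_i/20$, and zero otherwise. Put $\mu={1\over 2}\sum_i\xi_if_i$.

An edge meets at most two supports, so $(\nabla\mu)_e\le\max_i|\xi_i|(\nabla f_i)_e$. By monotonicity,
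$$
J(\nabla\mu)\le\sum_i|\xi_i|J(\nabla f_i).
$$
The right hand side has mean at most $\eta/10$. Thus $\mu\in\Theta_\Phi(\eta)$ with probability at least $0.9$. Moreover, $\|\mu\|^2$ has mean $H/40$ and variance at most $H/160$. Since $H\ge 400$, Chebyshev's inequality gives $\|\mu\|^2\ge H/80$ with probability at least $0.9$.

Let $\mu'$ be an independent copy of $\mu$. Under the null, the likelihood ratio of the mixture has second moment
$$
\EE\exp(\mu^\top\mu')=\prod_i\left\{1+{q_i^2\over 100}\left(\cosh{\|f_i\|^2\over 4}-1\right)\right\}\le\exp\left({1\over 1600}\sum_iq_i^2\|f_i\|^4\right)\le e^{1/1600}.
$$
The total variation distance between the mixture and the null is therefore at most $0.02$. Every test has total error at least $1-0.02-0.2>1/2$ against $\{\mu\in\Theta_\Phi(\eta):\|\mu\|^2\ge H/80\}$.
\end{proof}

The upper bounds rest on two lemmas. The first shows that good neighborhoods exist against any random choice of edge lengths.

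\begin{lemma}
\label{le:kernel}
Let $W$ be a random vector in $[0,\infty)^E$ that takes finitely many values and satisfies $\EE J(W)\le\eta$. Let $t>0$, and let $m\ge 1$ and $k\ge 2\rho^4(\eta)$ be integers. Then some $A\in\calA(m,k)$ satisfies
$$
\sum_{u,v}A_{uv}\PP\{d_W(u,v)>t\}\le C\rho^2(\eta)\,\ell^2\left(m+{\ell^2\over t^2}\right).
$$
\end{lemma}

\begin{proof}
Write $\rho=\rho(\eta)$. If $km\ge n$, take $A=0$. Otherwise, put $\tau=t/4$ and $\delta(u,v)=\PP\{d_W(u,v)>\tau\}$. For each $u$, let $N(u)$ be a set of $m$ nodes with the smallest values of $\delta(u,\cdot)$, and let $\pi_u=\max_{v\in N(u)}\delta(u,v)$. Number the nodes so that $\pi_1\ge\cdots\ge\pi_n$.

We use the following known fact \citep[Lemma 3.1]{MendelNaor2007} about the random partition of \cite{Calinescu2005}. For any metric on at most $n$ points and any $\tau>0$, there is a random partition into cells of diameter at most $\tau$ in which each point is {\it padded} with probability at least $1/2$. Here a point is padded if the ball of radius $c_0\tau/\ell$ around it lies in its cell, and $c_0>0$ is an absolute constant. The fact extends to $d_w$ by identifying points at distance zero and treating components separately. Put
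$$
a=\min\{m^{-1/2},c_0\tau/\ell\}.
$$

\paragraph{Few nodes are easy to isolate.} We claim that
\begin{equation}
\label{eq:pi}
\pi_i\le{40\ell\rho^2\over a^2i}\qquad{\rm for\ all\ }i>km.
\end{equation}
Fix such an $i$ with $q=\pi_i>0$, and let $U=\{1,\ldots,i\}$. For each $u\in U$, fewer than $m$ nodes $v$ have $\delta(u,v)<q$.

Take $M=\lceil 4\ell/q\rceil\le 5\ell/q$ independent copies of $W$, and let $w$ be their coordinatewise maximum. Then $J(w)$ is at most the sum of the costs of the copies, so $J(w)\le 2M\eta$ with probability at least $1/2$. Also, $d_w$ dominates the distance defined by each copy. Hence, except with probability $n^2e^{-qM}\le n^{-2}$, every pair with $\delta(u,v)\ge q$ has $d_w(u,v)>\tau$. Fix a $w$ with both properties. Every $d_w$-ball of radius $\tau$ centered in $U$ then has fewer than $m$ nodes.

Choose a partition into cells of $d_w$-diameter at most $\tau$ in which at least half of $U$ is padded. Let $U_1,U_2,\ldots$ be the nonempty sets obtained by grouping the padded nodes of $U$ by cell, and put
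$$
f_j(v)=\max\{a-d_w(v,U_j),0\}.
$$
Each $f_j$ is supported in its own cell, which has fewer than $m$ nodes. So the supports are disjoint, and $\|f_j\|^2\le ma^2\le 1$. We also have $\nabla f_j\le w$ coordinatewise, and each edge meets at most two supports. Therefore
$$
\sum_jJ(\nabla f_j)\le 2J(w)\le 4M\eta,\qquad H:=\sum_j\|f_j\|^2\ge{a^2i\over 2},\qquad\sum_j\|f_j\|^4\le ma^2H.
$$
Giving every $f_j$ the weight $\min\{1/(4M),(ma^2H)^{-1/2}\}$ makes the packing feasible in (\ref{eq:rho}). Thus
$$
\rho^2\ge\min\left\{{a^2i\over 8M},\sqrt{i\over 2m}\right\}.
$$
The second term exceeds $\rho^2$, because $i>km\ge 2m\rho^4$. Hence $a^2i\le 8M\rho^2$, which gives (\ref{eq:pi}).

\paragraph{Construction of $A$.} Averaging over $N(u)$ for each $u$ could violate the bound on column sums. We avoid this with the greedy clustering used in facility location \citep{Shmoys1997}.

Process the nodes in the order $n,n-1,\ldots,km+1$. If $N(u)$ meets $N(z)$ for a previously chosen center $z$, assign $u$ to one such center. Otherwise make $u$ a center and assign it to itself. The sets $N(z)$ of distinct centers are disjoint. If $u$ is assigned to $z$, then $\pi_z\le\pi_u$, and the triangle inequality gives
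\begin{equation}
\label{eq:center}
\PP\{d_W(u,z)>2\tau\}\le\pi_u+\pi_z\le 2\pi_u.
\end{equation}

Split the nodes assigned to $z$, in the order of processing, into consecutive blocks of size $m$, the last of which may be shorter. For $u$ in the first block, let row $u$ of $A$ be the uniform distribution on $N(z)$. For $u$ in a later block, let it be uniform on the preceding block. Rows $1,\ldots,km$ are zero.

A node lies in at most one set $N(z)$ and at most one block, and each of these sets is used by at most $m$ rows. So the column sums are at most two, and $A\in\calA(m,k)$.

If $A_{uv}>0$, then either $v\in N(z)$, or $v$ was assigned to $z$ before $u$. In both cases, (\ref{eq:center}) implies $\PP\{d_W(u,v)>4\tau\}\le 4\pi_u$. By (\ref{eq:pi}),
$$
\sum_{u,v}A_{uv}\PP\{d_W(u,v)>t\}\le 4\sum_{i>km}\pi_i\le{C\ell^2\rho^2\over a^2}.
$$
The lemma follows from the definition of $a$.
\end{proof}

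The second lemma turns good neighborhoods into power.

\begin{lemma}
\label{le:power}
Build the test of Section \ref{sec:meth} from any matrices $A^{t,m,k}\in\calA(m,k)$ with $A^{t,1,k}=I$. Let $1\le R\le n^{1/4}$, and let $k$ be the power of two in $[2R^4,4R^4)$. Suppose that $\mu$ and $w$ satisfy
\begin{equation}
\label{eq:dom}
|\mu_u-\mu_v|\le 2d_w(u,v)+1/n\qquad{\rm for\ all\ }u,v,
\end{equation}
and that, for all $t$ and $m$ used by the test,
\begin{equation}
\label{eq:good}
\sum_{u,v}A^{t,m,k}_{uv}\II\{d_w(u,v)>t\}\le C_1R^2\ell^4/t^2.
\end{equation}
Then the test detects $\mu$ whenever $\|\mu\|\ge C_2R\ell^4$, where $C_2$ depends only on $C_1$.
\end{lemma}

\begin{proof}
In this proof, $C$ may depend on $C_1$. If some $|\mu_u|\ge 4\sqrt x$, then $|X_u|>\sqrt{2x}$ except with probability $e^{-x}$. Assume that there is no such node.

The coordinates smaller than $8/n$ in absolute value contribute at most $64/n$ to $\|\mu\|^2$. Every other coordinate satisfies $4t\le|\mu_u|<8t$ for one of the $O(\ell)$ amplitudes $t$. So for one of these amplitudes, the set $S=\{u:|\mu_u|\ge 4t\}$ obeys
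\begin{equation}
\label{eq:level}
t^2|S|\ge c\|\mu\|^2/\ell.
\end{equation}

Consider $B$ and $Q$ for this pair $(t,k)$. There are $O(\ell)$ values of $m$, so the column sums of $B$ are at most $C\ell$. Its row sums lie in $[1/2,1]$. Put
$$
b_u=\sum_vB_{uv}\II\{d_w(u,v)>t\},\qquad b_u'=\sum_vB_{uv}|\mu_v|\II\{d_w(u,v)>t\}.
$$
By (\ref{eq:good}) and the Cauchy--Schwarz inequality,
$$
\sum_ub_u\le{CR^2\ell^5\over t^2},\qquad\sum_ub_u'\le\Big(\sum_ub_u\Big)^{1/2}\left(C\ell\|\mu\|^2\right)^{1/2}\le{CR\ell^3\|\mu\|\over t}.
$$
For $C_2$ large enough, (\ref{eq:level}) gives $\sum_u(tb_u+b_u')\le t|S|/8$. So at least half of the nodes of $S$ have $tb_u+b_u'\le t/4$.

If $u\in S$ and $d_w(u,v)\le t$, then $|\mu_u-\mu_v|\le 3t$ by (\ref{eq:dom}). Thus $\mu_v$ has the sign of $\mu_u$, and $|\mu_v|\ge t$. It follows that at least half of the nodes of $S$ satisfy
\begin{equation}
\label{eq:signal}
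|(B\mu)_u|\ge t(1/2-b_u)-b_u'\ge t/4.
\end{equation}
If one of them has $m(u)=m_t$, then $\sqrt{m(u)}(BX)_u$ has variance at most one and a mean of absolute value at least $4\sqrt x$. In this case (\ref{eq:scan}) holds except with probability $e^{-x}$.

Otherwise, (\ref{eq:level}) and (\ref{eq:signal}) give
\begin{equation}
\label{eq:energy}
\mu^\top Q\mu\ge t^2|S|/32\ge cC_2^2R^2\ell^7.
\end{equation}
The row and column sums of $B$ show that $\|Q\|\le\|B\|^2\le C\ell$. If $m(u)=m<m_t$, then row $u$ of $A^{t,2m,k}$ sums to less than $1/2$. There are at most $4km$ such nodes, and each of their rows in $B$ has squared norm at most $1/m$. Hence $\tr(Q)\le Ck\ell$, and
$$
\|Q\|_{\rm F}\le\{\|Q\|\tr(Q)\}^{1/2}\le CR^2\ell.
$$
Lemma 1 of \cite{LaurentMassart2000} gives $\epsilon^\top Q\epsilon-\tr(Q)\ge-2\|Q\|_{\rm F}\sqrt x$ except with probability $e^{-x}$. Bounding the Gaussian cross term as well, we get
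$$
X^\top QX-\tr(Q)\ge\mu^\top Q\mu-2\|Q\|_{\rm F}\sqrt x-2\left(2x\|Q\|\mu^\top Q\mu\right)^{1/2}
$$
except with probability $2e^{-x}$. By (\ref{eq:energy}), this implies (\ref{eq:quad}) when $C_2$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $R=\rho(\eta)$, and let $k$ be as in Lemma \ref{le:power}. As $w$ ranges over $\{J(w)\le\eta\}$, the matrix $(\II\{d_w(u,v)>t\})_{u,v}$ takes finitely many values. Choose one $w$ for each value. By the minimax theorem, (\ref{eq:game}) equals
$$
\max_W\min_{A\in\calA(m,k)}\sum_{u,v}A_{uv}\PP\{d_W(u,v)>t\},
$$
where $W$ ranges over random choices among these representatives. Lemma \ref{le:kernel} bounds this quantity. Since $m\le m_t<512x/t^2$, we conclude that
\begin{equation}
\label{eq:allw}
\text{(\ref{eq:good}) holds with $R=\rho(\eta)$ for every $w$ such that $J(w)\le\eta$.}
\end{equation}
For $\mu\in\Theta_\Phi(\eta)$, apply Lemma \ref{le:power} with $w=\nabla\mu$. The lower bound is Theorem \ref{th:lower}.
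\end{proof}

\begin{proof}[Proof of Theorem \ref{th:convex}]
Fix $t$. Put $\tau=t/3$ and $\Gamma=\{j\tau/n:0\le j\le 3n\}$, and write $y_+=\max\{y,0\}$. We let the opponent in (\ref{eq:game}) specify only a distribution $z_e$ on $\Gamma$ for the length $W_e$ of each edge, subject to $\sum_e\EE\Phi_e(W_e)\le\eta$. Lengths of infinite cost are excluded. Put $h_e(\theta)=\EE(W_e-\theta)_+$, which is linear in $z=(z_e)$, and
$$
D_{uv}(z)=\min\Big\{1,\ {1\over\tau}\inf\sum_jh_{e_j}(\theta_j)\Big\}.
$$
The infimum is over walks $e_1,e_2,\ldots$ from $u$ to $v$, and over $\theta_j\in\Gamma$ with $\sum_j\theta_j\le\tau$. For $m\ge 2$, let $A^{t,m,k}$ attain
\begin{equation}
\label{eq:lp}
\min_{A\in\calA(m,k)}\max_z\sum_{u,v}A_{uv}D_{uv}(z).
\end{equation}

\paragraph{The program is linear.} Record the current node of a walk and the part of the allowance $\tau$ that it has used. The infimum then becomes a shortest path problem in a directed graph on $V\times\{0,\ldots,n\}$, whose arc lengths are nonnegative and linear in $z$. A lower bound on a shortest path distance is equivalent to the existence of node potentials satisfying one linear inequality per arc. So the set of pairs $(z,y)$ with $0\le y_{uv}\le D_{uv}(z)$ for all $u,v$ is a polytope with a linear description of polynomial size, using the potentials as extra variables. Dualizing the inner maximum turns (\ref{eq:lp}) into one linear program of polynomial size. The minimum and the maximum in (\ref{eq:lp}) may also be exchanged.

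\paragraph{It dominates the original game.} Let $J(w)\le\eta$, and let $W_e$ be the largest point of $\Gamma$ not exceeding $w_e$. These point masses form a feasible $z$. Suppose that $d_w(u,v)>t$. On a simple path from $u$ to $v$, either some $W_e$ equals $t$, or the rounding loses at most $\tau$ in total. Hence every walk from $u$ to $v$ has $W$-length at least $2\tau$, and $\sum_j(W_{e_j}-\theta_j)_+\ge\tau$. Therefore $\II\{d_w(u,v)>t\}\le D_{uv}(z)$.

\paragraph{Its value is small.} Fix a feasible $z$ and $q\in(0,1]$. Choose $\theta_e\in\Gamma$ with $\PP(W_e>\theta_e)\le q\le\PP(W_e\ge\theta_e)$, and put
$$
w_e^q=\theta_e+h_e(\theta_e)/q.
$$
This is the mean of the top $q$-fraction of $z_e$, the conditional value-at-risk of \cite{Rockafellar2002}. By Jensen's inequality, $\Phi_e(w_e^q)\le\EE\Phi_e(W_e)/q$, so that $J(w^q)\le\eta/q$. This is the only use of convexity.

If $d_{w^q}(u,v)<\tau$, then some path from $u$ to $v$ has $\sum\theta_e<\tau$ and $\sum h_e(\theta_e)<q\tau$, so that $D_{uv}(z)<q$. Define a random vector $W'$ that equals $w^q$ with probability $q/2$ for each power of two $q\in[1/(2n),1]$, and equals zero otherwise. Then
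$$
\EE J(W')\le C\ell\eta,\qquad D_{uv}(z)\le 4\,\PP\{d_{W'}(u,v)>\tau/2\}+1/n.
$$
Let $R=\rho(C\ell\eta)$, and let $k$ be as in Lemma \ref{le:power}. Lemma \ref{le:kernel}, applied to $W'$, bounds (\ref{eq:lp}) by $CR^2\ell^4/t^2$ for all $m\le m_t$. For the new matrices, therefore,
\begin{equation}
\label{eq:allw2}
\text{(\ref{eq:good}) holds with $R=\rho(C\ell\eta)$ for every $w$ such that $J(w)\le\eta$.}
\end{equation}
By (\ref{eq:scale}), $R\le C\sqrt\ell\rho(\eta)$. Lemma \ref{le:power} with $w=\nabla\mu$ gives the claimed power. The bound on the level is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:adapt}]
We reduce all symmetric classes to polynomially many penalties by rounding the sorted edge differences. A similar discretization of symmetric norms is used by \cite{Andoni2017}.

Let $\Lambda$ be the set of powers of two in $(n^{-2}/2,8\sqrt x]$, with least and greatest elements $g_{\min}$ and $g_{\max}$. A {\it profile} is a nonincreasing sequence $(n_g)_{g\in\Lambda}$ whose terms are zero or powers of two between $1$ and $|E|$. There are at most $2^{a+b}$ nonincreasing sequences of length $a$ with $b$ possible values. So there are at most $64n^4\sqrt x\le n^{11}$ profiles.

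Put $\eta_0=2(|\Lambda|+1)\le C\ell$. Below we attach to each profile a penalty $\Phi$ and a convex penalty $\tilde\Phi$, each the same on all edges. The test $\varphi_G$ rejects if any of the tests $\varphi_{\Phi,\eta_0}$ does, and $\tilde\varphi_G$ rejects if any of the tests $\tilde\varphi_{\tilde\Phi,\eta_0}$ does. Both have level at most $2n^{-3}\le n^{-2}$.

Let $\mu$ belong to the symmetric class $\Theta$ defined by $\calK$. As in Lemma \ref{le:power}, we may assume that $\max_u|\mu_u|<4\sqrt x$. Let $w_e$ be the largest element of $\Lambda\cup\{0\}$ not exceeding $(\nabla\mu)_e$. Then $w\in\calK$ and $(\nabla\mu)_e\le 2w_e+n^{-2}$, so that (\ref{eq:dom}) holds. Rounding the counts of $w$ down gives a profile with
\begin{equation}
\label{eq:profile}
n_g\le|\{e:w_e\ge g\}|\le 2n_g,\qquad g\in\Lambda.
\end{equation}

\paragraph{Part (a).} For $0<y\le g_{\max}$, let $g(y)$ be the least element of $\Lambda$ that is at least $y$,, and put $\Phi(y)=1/n_{g(y)}$. Put $\Phi(y)=\infty$ for $y>g_{\max}$. By (\ref{eq:profile}), $J(w)\le\eta_0$.

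Suppose that $J(\nabla\nu)\le 1$. Then no coordinate of $\nabla\nu$ exceeds $g_{\max}$, and for $0<y\le g_{\max}$,
$$
|\{e:(\nabla\nu)_e\ge y\}|\le n_{g(y)}\le|\{e:w_e\ge y\}|.
$$
So $\nabla\nu$ is dominated by a permutation of $w$. This shows that $\Theta_\Phi(1)\subset\Theta$. By (\ref{eq:scale}) and Theorem \ref{th:lower},
$$
\rho_\Phi(\eta_0)\le C\sqrt\ell\,\rho_\Phi(1)\le C\sqrt\ell\,r_\ast(\Theta).
$$
Part (a) follows from (\ref{eq:allw}) and Lemma \ref{le:power}.

\paragraph{Part (b).} Let $\bar w\in(\Lambda\cup\{0\})^E$ have exactly $n_g$ coordinates that are at least $g$, for each $g\in\Lambda$. By (\ref{eq:profile}), $\bar w\in\calK$. Put
$$
H(\theta)=\sum_e(\bar w_e-\theta)_+,\qquad\tilde\Phi(y)=\sum_{\theta\in\Lambda\cup\{0\}}{(y-\theta)_+\over H(\theta)},
$$
with $0/0=0$. This penalty is convex and depends only on the profile. By Theorem \ref{th:convex}, $\tilde\varphi_G$ can be constructed and evaluated in polynomial time. Write $\tilde J$ for the corresponding cost. By (\ref{eq:profile}), $\sum_e(w_e-\theta)_+\le 2H(\theta)$, and so $\tilde J(w)\le\eta_0$.

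Suppose that $\tilde J(2\nabla\nu)\le 1$. We claim that
\begin{equation}
\label{eq:major}
\sum_e((\nabla\nu)_e-\theta)_+\le H(\theta)\qquad{\rm for\ all\ }\theta\ge 0.
\end{equation}
The left hand side is at most $H(\theta')/2$ for any $\theta'\in\Lambda\cup\{0\}$ with $\theta'\le 2\theta$. If $g_{\min}/2\le\theta\le g_{\max}$, choose $\theta'\in[\theta,2\theta]$. If $\theta>g_{\max}$, choose $\theta'=g_{\max}$, for which $H(\theta')=0$. If $\theta<g_{\min}/2$, choose $\theta'=0$; here $H(0)/2\le H(\theta)$, because the nonzero coordinates of $\bar w$ exceed $2\theta$. This proves (\ref{eq:major}).

Inequality (\ref{eq:major}) says that $\nabla\nu$ is weakly majorized by $\bar w$. Hence $\nabla\nu$ is dominated by a convex combination of permutations of $\bar w$ \citep[Chapters 2 and 4]{Marshall2011}, and it belongs to $\calK$ when $\calK$ is convex. Thus $\Theta_{\tilde\Phi(2\cdot)}(1)\subset\Theta$.

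Halving the functions in a packing shows that $\rho_{\tilde\Phi(2\cdot)}(1)\ge\rho_{\tilde\Phi}(1)/2$. By (\ref{eq:scale}) and Theorem \ref{th:lower},
$$
\rho_{\tilde\Phi}(C\ell\eta_0)\le C\ell\,\rho_{\tilde\Phi}(1)\le C\ell\,r_\ast(\Theta).
$$
Part (b) follows from (\ref{eq:allw2}) and Lemma \ref{le:power}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:p}]
By Theorem \ref{th:upper}, it suffices to show that $\psi_p(\eta)\le\rho^2(\eta)\le C\ell\psi_p(\eta)$.

For the first inequality, take $k$ functions that attain $\lambda_{k,p}$ up to an arbitrarily small error. If $p\le 2$, give each the weight $\min\{k^{-1/2},\eta/(k\lambda_{k,p})\}$. If $p>2$, give each the weight one, and rescale it to have squared norm $\min\{k^{-1/2},(\eta/(k\lambda_{k,p}))^{2/p}\}$.

For the second inequality, take a feasible packing. Put $y_i=q_i\|f_i\|^2$ and $c_i=J_p(\nabla f_i)/\|f_i\|^p$, and order the functions so that $c_i$ is nondecreasing. Then
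$$
c_i\ge\lambda_{i,p},\qquad\sum_iy_i^2\le 1,\qquad\sum_iy_i^{\max(1,p/2)}c_i\le\eta.
$$
By H\"older's inequality, $\sum_{k\le i<2k}y_i\le\psi_p(\eta)$ for every $k$. Summing over the powers of two $k\le n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:false}]
Let $\Phi(y)=\min\{y^2/\eta,1/s\}$ on every edge. Then
$$
\Theta_\Phi(1)\subset\Theta(\eta,s)\subset\Theta_\Phi(2).
$$
The indicators of single nodes, each with weight $\min\{n^{-1/2},s/(n\Delta)\}$, show that $\rho_\Phi^2(1)\ge\min\{\sqrt n,s/\Delta\}$. Together with Theorem \ref{th:lower} and the inclusion $\Theta_2(\eta)\subset\Theta(\eta,s)$, this gives the lower bound.

Now take a packing that is feasible for $\rho_\Phi(1)$. The functions with $J(\nabla f_i)\ge 1/s$ have total weight at most $s$, so they contribute at most $\min\{s,\sqrt n\}$ to (\ref{eq:rho}). The others satisfy $J(\nabla f_i)=J_2(\nabla f_i)/\eta$. They form a feasible packing for the Laplacian penalty at level $\eta$, and contribute at most $Cr_0^2$ by Theorem \ref{th:lower}. The upper bound follows from (\ref{eq:scale}) and Theorem \ref{th:upper}.
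\end{proof}

\end{document}
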